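# A Sign-Modulated Gradient Tracking Method for Distributed Optimization over Directed Networks with Arbitrary Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed convex optimization over directed networks whose links add noise to every message. Known exact variants of Push-Pull need centered, temporally uncorrelated noise of finite variance. We remove all three conditions. In the proposed method, senders repeat their messages with changing signs and receivers take an interquartile mean. With a fixed Rudin–Shapiro sign pattern, the method converges almost surely under *every* stationary noise, with no knowledge of its law. With random signs, stationarity is unnecessary, and the noise scale $\sigma_k$ may grow as long as $\sum_k\sigma_k^{-2}=\infty$. This threshold is exact for protocols with bounded messages. For strongly convex objectives and bounded second moments, the mean square error after $k$ rounds is $\mathcal O(1/k)$. Over stationary noise, this rate is minimax optimal among deterministic protocols with bounded messages. Finally, a coded variant converges linearly, almost surely, under every stationary noise.

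## I. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$ and the agents communicate over noisy directed links.

Without noise, (1) is solved by the Push-Pull/AB method [2], [3]. Pu [4] prevents noise from accumulating by tracking the cumulative gradient, and reaches a neighborhood of the solution. Wang and Başar [5] obtain exact convergence with decaying coupling factors. Zhao, Song and Liu [1] weaken the conditions on the objective and network through variance-reduced aggregation (VRA). Their method converges almost surely for convex objectives [1, Theorem 2]. For strongly convex objectives it has mean square rate $\mathcal O(k^{-1+\epsilon})$ [1, Theorem 3].

For undirected networks, Zhao and Liu [6] improve this rate to $\mathcal O(1/k)$, and under higher moments obtain almost sure rates $\mathcal O(k^{-b}\ln k)$ with $b<1$. Wang, Wang and Cao [7] treat directed networks with only row stochastic weights, at a rate close to $k^{-1/3}$.

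The exact results in [1], [5]–[7] assume finite-variance noise that is independent and centered, or a martingale difference. They do not cover a constant offset, periodic interference, long bursts or Cauchy impulses. Vukovic et al. [8] allow infinite variance for symmetric noise that is independent over time, and reach a neighborhood of the solution. This leads to the following question.

> *Which statistical properties of the noise does exact convergence actually require?*

We answer it with sign-modulated aggregation (SMA) and the resulting gradient tracking method, SMA-GT. The conditions on the objective and network are those of [1].

- **Almost sure convergence (Theorem 2).** Deterministic SMA-GT converges under every stationary noise. No centering, symmetry, moment or mixing condition is needed, and the noise may be scaled by an unknown factor growing almost like $\sqrt k$. With random signs, the variance condition of [1] is replaced by a weaker condition on empirical quartiles, and independence and centering are dropped.
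- **Rates (Theorem 3).** The mean square error is $\mathcal O(1/k)$ under bounded second moments. For stationary noise without any moment, the squared error is $\mathcal O((\ln k)^{1+\epsilon}/k)$ almost surely.
- **Limits (Theorems 4 and 5).** The growth threshold is exact, and the rate $1/k$ is optimal for deterministic protocols. Nevertheless, one deterministic coded protocol converges linearly, almost surely, under every stationary noise.

Several ingredients are known. Random inputs have long been used against arbitrary noise, in communication [9] and in estimation [10]; see also [11] on interference in decentralized optimization. Trimmed means are classical. The outer recursion is that of [4], and growing batches are combined with gradient tracking in [12]. The main new ingredient is Theorem 1: one *deterministic* sign pattern makes the interquartile mean $\sqrt N$-consistent for all stationary processes.

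Section II gives the model, Section III the method and Section IV its analysis. Section V contains the lower bounds and the coded variant. We report no experiments.

## II. Notation and preliminary conditions

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\mathbf 1$ for the vector of ones. There are $n\ge2$ agents. For $i\ne j$, there is a *pull link* from $j$ to $i$ if $R_{ij}>0$, and a *push link* if $C_{ij}>0$. Let $\mathcal L$ be the set of all links.

In round $k=1,2,\dots$, each link $\ell$ carries one vector of $\mathbb R^d$, to which noise $\xi_{\ell,k}$ is added. As in [1], the noise is exogenous: it does not depend on the messages. In particular, state-dependent quantization error is not covered. The noise on different links may be arbitrarily dependent. We write $x_i(k)$ for the estimate of agent $i$ after $k$ rounds, and measure all rates in rounds.

**Definition 1.** A *window* $W$ is a finite interval of rounds. Its *quartile* $q_\ell(W)$ is the least $M\ge0$ such that $\|\xi_{\ell,k}\|>M$ for at most $|W|/4$ rounds $k\in W$. The noise is *stationary* if, for each link, $(\xi_{\ell,k})_{k\ge1}$ and $(\xi_{\ell,k+1})_{k\ge1}$ have the same law.

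**Assumption 1 (objective function).** Each $f_i$ is convex with $L$-Lipschitz gradient, and the solution set $X^*$ of (1) is nonempty.

**Assumption 2 (weight matrices and networks).** $\mathbf R$ is row stochastic, $\mathbf C$ is column stochastic, and both have positive diagonals. Some agent reaches all agents along pull links and is reached from all agents along push links.

By [2], there are vectors $u,v\ge0$ with $u^\top\mathbf R=u^\top$, $\mathbf Cv=v$, $u^\top\mathbf 1=v^\top\mathbf 1=1$ and $\kappa:=u^\top v>0$. Moreover, $\mathbf A:=\mathbf R-\mathbf 1u^\top$ and $\mathbf B:=\mathbf C-v\mathbf 1^\top$ have spectral radius below one.

We use Birkhoff's ergodic theorem in the following form.

**(E)** Almost surely, the averages of a bounded stationary sequence over $[1,k]$ converge. Hence its averages over intervals $I_m\subseteq[1,\mathcal O(|I_m|)]$ with $|I_m|\to\infty$ have the same limit.

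For stationary noise and an integer $M$, let $p_\ell(M)$ be the limiting frequency of $\|\xi_{\ell,k}\|>M$. Its expectation is $\mathbb P(\|\xi_{\ell,1}\|>M)$, so $p_\ell(M)\downarrow0$ almost surely as $M\to\infty$. Thus *the quartiles of stationary noise over intervals as in (E) are almost surely bounded.*

## III. A sign-modulated aggregation based gradient tracking method

For real numbers with order statistics $z_{(1)}\le\dots\le z_{(N)}$, the interquartile mean is

$$\operatorname{IQM}(z)=2\int_{1/4}^{3/4}z_{(\lceil Np\rceil)}\,dp .$$

We apply it to vectors coordinatewise.

To send $y$ over a window of $N$ rounds, the sender transmits $a_0y,\dots,a_{N-1}y$, where the signs $a_l=\pm1$ are known at both ends. The receiver multiplies by the same signs and takes the IQM. Since the IQM commutes with translations, the result is $y+e$, where $e$ is the IQM of the signed noise. In particular, $e$ does not depend on $y$.

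We consider two choices of signs.

- *Deterministic signs.* In every window, $a_l=(-1)^{r(l)}$, where $r(l)$ counts the possibly overlapping blocks 11 in the binary expansion of $l$. This is the Rudin–Shapiro sequence, which satisfies [13]
$$\Big|\sum_{l=0}^{N-1}a_le^{\mathrm il\omega}\Big|\le5\sqrt N\qquad(N\ge1,\ \omega\in\mathbb R).\tag{2}$$
- *Random signs.* Each round uses a fresh fair sign, independent of the noise.

The rounds are grouped into stages $t=1,2,\dots$ in one of two ways.

- *Geometric schedule.* Stage $t$ is one window of $N_t=\lceil\lambda^t\rceil$ rounds, where $\lambda>1$.
- *Gain schedule.* Fix consecutive windows $W_1,W_2,\dots$ and gains $b_{\ell,j}>0$ with $\sum_jb_{\ell,j}=\infty$. Stage $t$ lasts until the gains of its windows total at least $2^t$ on every link. The receiver takes the gain-weighted average of the window estimates.

**Algorithm 1 (SMA-GT).** Choose deterministic $x_{i,1},s_{i,1}\in\mathbb R^d$ and stepsizes $\alpha_t>0$. In stage $t$:

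1. Agent $j$ uses SMA to send $x_{j,t}$ on each pull link and $C_{ij}s_{j,t}$ on the push link to $i$. Agent $i$ obtains estimates $\tilde x_{ij,t}$ and $\tilde s_{ij,t}$.
2. Summing over its incoming links, agent $i$ sets
$$s_{i,t+1}=C_{ii}s_{i,t}+\sum_j\tilde s_{ij,t}+\nabla f_i(x_{i,t}),$$
$$x_{i,t+1}=R_{ii}x_{i,t}+\sum_jR_{ij}\tilde x_{ij,t}-\alpha_t(s_{i,t+1}-s_{i,t}).$$

Let $\mathbf x_t,\mathbf s_t,\mathbf g_t\in\mathbb R^{n\times d}$ have rows $x_{i,t}^\top$, $s_{i,t}^\top$ and $\nabla f_i(x_{i,t})^\top$. Let $e_{\ell,t}$ be the estimation error on link $\ell$ in stage $t$, and put $\varepsilon_t=\sum_\ell\|e_{\ell,t}\|$. Then

$$\mathbf s_{t+1}=\mathbf C\mathbf s_t+\mathbf g_t+\mathbf e^C_t,\qquad \mathbf x_{t+1}=\mathbf R\mathbf x_t-\alpha_t(\mathbf s_{t+1}-\mathbf s_t)+\mathbf e^R_t,\tag{3}$$

with $\|\mathbf e^C_t\|+\|\mathbf e^R_t\|\le\varepsilon_t$. The following theorem controls the errors.

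**Theorem 1.** Consider one coordinate of one link, and a window $W$ of $N$ rounds with error $e$ and quartile $q$.

(i) With random signs, $\mathbb E[e\mid\xi]=0$ and $\mathbb E[e^2\mid\xi]\le4q^2/N$.

(ii) With deterministic signs, let $e_j,q_j$ be the errors and quartiles of the translates $W+j$. For every noise sequence and every $M\ge0$,
$$\sum_{j=0}^{N-1}e_j^2\,\mathbb 1\{q_j\le M\}\le200M^2 .$$
Hence stationary noise gives $\mathbb E[e^2\mathbb 1\{q\le M\}]\le200M^2/N$.

(iii) Let $\xi_k=\sigma_kw_k$, where $(w_k)$ is stationary and $\sigma_k>0$ is deterministic and nondecreasing. With deterministic signs,
$$\mathbb E\big[|e|\,\mathbb 1\{q\le M\}\big]\le10M(1+\ln N)/\sqrt N .$$

(iv) If the signs are random, or if they are deterministic and the noise is stationary, then $\mathbb E e^2\le1600N^{-2}\sum_{k\in W}\mathbb E\xi_k^2$.

*Proof.* Number the rounds of $W$ by $l=0,\dots,N-1$. For $\tau>0$, let $N_\pm(\tau)$ count the $l$ with $\pm a_l\xi_l>\tau$. Inserting $z=\int_0^\infty(\mathbb 1\{z>\tau\}-\mathbb 1\{z<-\tau\})\,d\tau$ into the definition of the IQM gives

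$$e=\int_0^\infty\big[\Gamma(N_+(\tau)/N)-\Gamma(N_-(\tau)/N)\big]\,d\tau,\qquad \Gamma(p)=\min\{1,(2p-\tfrac12)_+\}.$$

The function $\Gamma$ is 2-Lipschitz and vanishes on $[0,1/4]$, so the integrand is zero for $\tau\ge q$. With $\psi_\tau(z)=\operatorname{sgn}(z)\mathbb 1\{|z|>\tau\}$, we obtain

$$|e|\le\frac2N\int_0^q|\Psi(\tau)|\,d\tau,\qquad \Psi(\tau):=N_+(\tau)-N_-(\tau)=\sum_la_l\psi_\tau(\xi_l).\tag{4}$$

(i) Reversing all signs changes $e$ to $-e$, which gives the mean. Also $\mathbb E[\Psi(\tau)^2\mid\xi]\le N$. Apply Minkowski's inequality to (4).

(ii) The sums $\Psi_j(\tau)=\sum_la_l\psi_\tau(\xi_{j+l})$, $0\le j<N$, are values of the cross-correlation of $(a_l)_{l<N}$ with a sequence of $2N-1$ numbers in $[-1,1]$. Parseval's identity and (2) give $\sum_j\Psi_j(\tau)^2\le25N\cdot2N$. By (4) and Cauchy–Schwarz,
$$e_j^2\,\mathbb 1\{q_j\le M\}\le\frac{4M}{N^2}\int_0^M\Psi_j(\tau)^2\,d\tau .$$
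Sum over $j$. Under stationarity, all $N$ terms have the same expectation.

(iii) Fix $\tau$. Put $\tau_l=\tau/\sigma_l$, $\tau_{-1}=\infty$ and
$$\phi_j(w)=\operatorname{sgn}(w)\mathbb 1\{\tau_j<|w|\le\tau_{j-1}\}.$$
Then $\psi_\tau(\xi_l)=\sum_{j\le l}\phi_j(w_l)$. The $\phi_j$ have disjoint supports, so $\Phi_\omega=\sum_{j<N}e^{-\mathrm ij\omega}\phi_j$ satisfies $|\Phi_\omega|\le1$. With $F(\omega)=\sum_{r=0}^{N-1}e^{-\mathrm ir\omega}$, orthogonality gives

$$\Psi(\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)\sum_la_le^{\mathrm il\omega}\Phi_\omega(w_l)\,d\omega .$$

The sequence $(\Phi_\omega(w_l))_l$ is stationary, and its uncentered spectral measure has mass at most one. By (2), the inner sum therefore has $L^2$ norm at most $5\sqrt N$. Since $|F(\omega)|\le\min\{N,\pi/|\omega|\}$, the mean of $|F|$ is at most $1+\ln N$. Thus $\mathbb E|\Psi(\tau)|\le5\sqrt N(1+\ln N)$, and (4) gives the claim.

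(iv) Markov's inequality gives $q^2\le\frac4N\sum_{k\in W}\xi_k^2$. For random signs, use (i). For deterministic signs, apply (ii) on each sample path with $M^2=\frac4N\sum_{l=0}^{2N-2}\xi_l^2$, so that all $q_j\le M$. Taking expectations yields $N\,\mathbb Ee^2\le1600\,\mathbb E\xi_0^2$. ∎

The quartile of each coordinate is at most $q_\ell(W)$. Hence the bounds in (i)–(iii) hold for vectors with an extra factor $d$, and (iv) holds for vectors unchanged.

## IV. Convergence analysis of SMA-GT

We first study (3) along a fixed sample path. For $x^*\in X^*$, cocoercivity gives

$$\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2Ln\big(f(x)-f(x^*)\big).\tag{5}$$

Thus the matrix $\mathbf g^*$ with rows $\nabla f_i(x^*)^\top$ is the same for all $x^*\in X^*$. It satisfies $\mathbf 1^\top\mathbf g^*=0$. Put $\mathbf P=\mathbf I-\mathbf 1u^\top$, $\mathbf Q=\mathbf I-v\mathbf 1^\top$, $\mathbf h_t=\mathbf g_t-\mathbf g^*$, and

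$$\hat{\mathbf s}_t=\mathbf Q\mathbf s_t-(\mathbf I-\mathbf B)^{-1}\mathbf g^*,\qquad \bar x_t^\top=u^\top(\mathbf x_t+\alpha_t\hat{\mathbf s}_t),$$

$$\mathbf z_t=\begin{bmatrix}\mathbf P\mathbf x_t\\ \alpha_t\hat{\mathbf s}_t\end{bmatrix},\qquad \mathbf G=\begin{bmatrix}\mathbf A&\mathbf P(\mathbf I-\mathbf B)\\ \mathbf 0&\mathbf B\end{bmatrix}.$$

The matrix $\mathbf G$ has spectral radius below one. We can therefore choose a norm $\|\mathbf z\|_*=\|\mathbf T\mathbf z\|$ and constants $\rho\in(0,1)$ and $c_0$ such that, for all $\mathbf z=[\mathbf z';\mathbf z'']$ and $\mathbf h$,

$$\|\mathbf G\mathbf z\|_*\le\rho\|\mathbf z\|_*,\qquad\|\mathbf z'-\mathbf 1u^\top\mathbf z''\|\le\|\mathbf z\|_*,\qquad\|[-\mathbf P\mathbf h;\mathbf Q\mathbf h]\|_*\le c_0\|\mathbf h\|.\tag{6}$$

The middle inequality is arranged by scaling $\mathbf T$. It gives $\|\mathbf x_t-\mathbf 1\bar x_t^\top\|\le\|\mathbf z_t\|_*$. Define

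$$c_1=n\kappa^2+\frac{c_0^2}{1-\rho},\qquad\bar\alpha=\min\Big\{\frac{\kappa}{4Lc_1},\frac{1-\rho}{3\kappa L}\Big\},\qquad\Delta_t=n\big(f(\bar x_t)-f(x^*)\big),$$

$$V_t=\|\bar x_t-x^*\|^2+\|\mathbf z_t\|_*^2,\qquad D_t=\alpha_t\kappa\Delta_t+\tfrac{1-\rho}2\|\mathbf z_t\|_*^2 .$$

Note that $\|\mathbf x_t-\mathbf 1x^{*\top}\|^2\le(n+1)V_t$. Below, $c$ denotes positive constants that do not depend on time.

**Lemma 1.** Under Assumptions 1–2, if $\alpha_{t+1}\le\alpha_t\le\bar\alpha$, then

$$\sqrt{V_{t+1}}\le\sqrt{V_t-D_t}+c\,\varepsilon_t+c\,(\alpha_t-\alpha_{t+1})\|\hat{\mathbf s}_{t+1}\|.\tag{7}$$

*Proof.* Drop the index $t$. A superscript $+$ denotes the next value when the errors vanish and the stepsize is unchanged. We use $\mathbf P\mathbf R=\mathbf A\mathbf P$, $\mathbf Q\mathbf C=\mathbf B\mathbf Q$, $\mathbf C-\mathbf I=(\mathbf B-\mathbf I)\mathbf Q$ and $\mathbf Q\mathbf g^*=\mathbf g^*$. These give
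$$\hat{\mathbf s}^+=\mathbf B\hat{\mathbf s}+\mathbf Q\mathbf h,\qquad\mathbf s^+-\mathbf s=(\mathbf B-\mathbf I)\hat{\mathbf s}+\mathbf h,$$
and consequently
$$\mathbf z^+=\mathbf G\mathbf z+\alpha[-\mathbf P\mathbf h;\mathbf Q\mathbf h],\qquad\bar x^+=\bar x-\alpha\kappa\sum_i\nabla f_i(x_i).$$

As in [14], we apply smoothness between $x_i$ and $\bar x$, and convexity between $x_i$ and $x^*$, to get
$$\sum_i\langle\nabla f_i(x_i),\bar x-x^*\rangle\ge\Delta-\tfrac L2\|\mathbf z\|_*^2 .$$
Moreover, $\|\sum_i\nabla f_i(x_i)\|^2\le n\|\mathbf h\|^2$, and (6) gives $\|\mathbf z^+\|_*^2\le\rho\|\mathbf z\|_*^2+\alpha^2c_0^2\|\mathbf h\|^2/(1-\rho)$. Hence
$$V^+\le V-2\alpha\kappa\Delta-(1-\rho-\alpha\kappa L)\|\mathbf z\|_*^2+c_1\alpha^2\|\mathbf h\|^2 .$$
By (5), $\|\mathbf h\|^2\le2L^2\|\mathbf z\|_*^2+4L\Delta$. The choice of $\bar\alpha$ now yields $V^+\le V-D$.

Finally, $\sqrt V$ is a norm of $(\bar x-x^*,\mathbf z)$. The errors in (3) move this pair by at most $c\varepsilon_t$. The change of stepsize moves it by at most $c(\alpha_t-\alpha_{t+1})\|\hat{\mathbf s}_{t+1}\|$. ∎

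Call the stepsizes *admissible* if they are nonincreasing, eventually at most $\bar\alpha$, and satisfy $\sum_t\alpha_t=\infty$. A small constant is admissible. So is $\alpha_t=1/t$, which needs no problem parameters.

**Lemma 2.** Let Assumptions 1–2 hold and let the stepsizes be admissible. If $\sum_t\varepsilon_t<\infty$, all $x_{i,t}$ converge to one point of $X^*$. If the stepsize is also constant, then $\mathbf s_t$ is bounded.

*Proof.* We may start at an index where $\alpha_t\le\bar\alpha$. Put $U_t=1+\max_{l\le t}\sqrt{V_l}$. We have $\hat{\mathbf s}_{t+1}=\mathbf B\hat{\mathbf s}_t+\mathbf Q(\mathbf h_t+\mathbf e_t^C)$, where $\sum_l\|\mathbf B^l\|<\infty$ and $\|\mathbf h_t\|\le c\sqrt{V_t}$. Therefore $\|\hat{\mathbf s}_{t+1}\|\le cU_t$. By (7),
$$U_{t+1}\le\big(1+c(\varepsilon_t+\alpha_t-\alpha_{t+1})\big)U_t,$$
so $U_t$ is bounded and the last two terms of (7) are summable. It follows that $V_t$ converges. Squaring (7) gives $\sum_tD_t<\infty$.

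Thus $\mathbf z_t\to0$ and $\liminf\Delta_t=0$, so a subsequence of $\bar x_t$ tends to some $x^\infty\in X^*$. Neither $\bar x_t$ nor $\mathbf z_t$ depends on the choice of $x^*$. Taking $x^*=x^\infty$ gives $V_t\to0$.

For a constant stepsize, (3) gives
$$\alpha u^\top(\mathbf s_t-\mathbf s_1)=u^\top\Big(\mathbf x_1-\mathbf x_t+\sum_{l<t}\mathbf e_l^R\Big).$$
So $u^\top\mathbf s_t$ is bounded, and so is $\mathbf Q\mathbf s_t$. Then $\kappa\mathbf 1^\top\mathbf s_t=u^\top\mathbf s_t-u^\top\mathbf Q\mathbf s_t$ is bounded, and hence so is $\mathbf s_t=\mathbf Q\mathbf s_t+v\mathbf 1^\top\mathbf s_t$. ∎

We can now state the condition on the noise and the main result.

**Assumption 3 (information-sharing noise).** One of the following holds.

(a) The signs are deterministic and the schedule is geometric. The noise is $\xi_{\ell,k}=\sigma_kw_{\ell,k}$, where $w$ is stationary. The factor $\sigma_k>0$ is deterministic, nondecreasing and $\mathcal O(\sqrt k/(\ln k)^{2+\epsilon})$ for some $\epsilon>0$.

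(b) The signs are random, a gain schedule is used, and on every link
$$\sum_j\frac{b_{\ell,j}^2\,q_\ell(W_j)^2}{|W_j|}<\infty\quad\text{almost surely}.\tag{8}$$

**Theorem 2.** Let Assumptions 1–3 hold and let the stepsizes be admissible. Then, almost surely, all $x_i(k)$ converge to a common point of $X^*$. With a constant stepsize, the transmitted messages are almost surely bounded.

*Proof.* By Lemma 2, it suffices to show that $\sum_t\|e_{\ell,t}\|<\infty$ almost surely on each link.

(a) Let $q_t$ be the quartile of stage $t$, and let $k_t$ be its last round, which is of order $\lambda^t$. By (E) applied to $w$, there is almost surely an integer $M$ with $q_t\le M\sigma_{k_t}$ for all $t$. For each fixed $M$, Theorem 1(iii) gives
$$\mathbb E\big[\|e_{\ell,t}\|\,\mathbb 1\{q_t\le M\sigma_{k_t}\}\big]\le\frac{10dM\sigma_{k_t}(1+\ln N_t)}{\sqrt{N_t}}=\mathcal O(t^{-1-\epsilon}).$$
So the truncated series is almost surely finite for all integers $M$ simultaneously, which proves the claim.

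(b) Let $S$ be the sum in (8). Given the noise, the errors of different windows are independent and centered. Theorem 1(i) gives $\mathbb E[\|e_{\ell,t}\|^2\mid\xi]\le4dS\cdot4^{-t}$. Hence $\mathbb E[\sum_t\|e_{\ell,t}\|\mid\xi]<\infty$ almost surely. ∎

In case (a), the agents need to know neither $\sigma_k$ nor the law of $w$.

Case (b) contains the noise model of [1, Theorem 2]. Take windows of one round, and use the factors $\beta_k$ and $\eta_k$ of [1] as gains on the pull and push links. Then (8) reads $\sum_kb_{\ell,k}^2\|\xi_{\ell,k}\|^2<\infty$. In [1], this sum must have finite expectation, and the noise must also be independent and centered. In that special case no random signs are needed, because the proof of (b) works with unconditional expectations.

Longer windows allow a quarter of the samples to be arbitrarily large.

**Corollary 1.** Let $\sigma_k>0$ be nondecreasing with $\sum_k\sigma_k^{-2}=\infty$, and let $W_j=[2^{j-1},2^j)$. There are gains, depending only on $(\sigma_k)$, such that (8) holds for every noise with $q_\ell(W_j)=\mathcal O(\sigma_{2^j})$ almost surely. This includes $\sigma_kw_{\ell,k}$ for every stationary $w$.

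*Proof.* Put $\pi_j=|W_j|\sigma_{2^j}^{-2}$ and $\Pi_j=\pi_1+\dots+\pi_j$. By Cauchy condensation, $\Pi_j\to\infty$. Take $b_{\ell,j}=\pi_j/\Pi_j$. The Abel–Dini theorem gives $\sum_j\pi_j/\Pi_j=\infty$ and $\sum_j\pi_j/\Pi_j^2<\infty$, and the latter implies (8). The last claim follows from (E). ∎

We turn to convergence rates.

**Theorem 3.** Let Assumptions 1–2 hold and let $f$ be $\mu$-strongly convex. Use a constant stepsize $\alpha\le\bar\alpha$ and a geometric schedule with $1<\lambda<\theta^{-2}$, where $\theta^2=1-\frac12\min\{\alpha\kappa n\mu,1-\rho\}$.

(i) Suppose $\mathbb E\|\xi_{\ell,k}\|^2\le\sigma^2$ for all $\ell,k$. If the signs are random, or if they are deterministic and the noise is stationary, then
$$\mathbb E\|x_i(k)-x^*\|^2\le c\Big(\frac{\sigma^2}k+\frac{V_1}{k^{\nu}}\Big),\qquad\nu=\log_\lambda\theta^{-2}>1 .$$
The constant $c$ does not depend on the noise.

(ii) With deterministic signs and any stationary noise, for every $\epsilon>0$,
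$$\|x_i(k)-x^*\|^2=\mathcal O\big((\ln k)^{1+\epsilon}/k\big)\quad\text{almost surely}.$$

*Proof.* Strong convexity gives $V_t-D_t\le\theta^2V_t$. By (7),
$$\sqrt{V_{t+1}}\le\theta^t\sqrt{V_1}+c\sum_{l\le t}\theta^{t-l}\varepsilon_l.\tag{9}$$
If exactly $t$ stages are complete after $k$ rounds, then $k$ is of order $\lambda^t$.

(i) Theorem 1(iv) gives $(\mathbb E\varepsilon_l^2)^{1/2}\le40|\mathcal L|\sigma\lambda^{-l/2}$. Since $\theta\sqrt\lambda<1$, the sum in (9) has $L^2$ norm $\mathcal O(\sigma\lambda^{-t/2})$.

(ii) By Theorem 1(ii), the series $\sum_t\lambda^tt^{-1-\epsilon}\|e_{\ell,t}\|^2\mathbb 1\{q_t\le M\}$ has finite expectation for each $M$. The quartiles are almost surely bounded, so $\varepsilon_t^2=\mathcal O(t^{1+\epsilon}\lambda^{-t})$ almost surely. Insert this in (9). ∎

Part (i) removes the $\epsilon$ from [1, Theorem 3] for a larger class of noise, using only $\mathcal O(\ln k)$ gradient evaluations per agent. Unlike the parameters in [1], $\alpha$ and $\lambda$ must be chosen from bounds on $L$, $\mu$ and the network constants.

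## V. Lower bounds and a coded variant

A *protocol* is any measurable rule by which each agent computes its messages and estimates from its own objective and the vectors received so far. A randomized protocol may also use a common seed that is independent of the noise.

Fix a unit vector $x^\circ$. The two instances $\pm$ have $f_1(x)=\frac12\|x\mp nx^\circ\|^2$ and $f_i(x)=\frac12\|x\|^2$ for $i\ge2$. Their minimizers are $\pm x^\circ$.

**Theorem 4.**

(i) Let all $\xi_{\ell,k}$ be independent $\mathcal N(0,\sigma_k^2\mathbf I)$ with $\sum_k\sigma_k^{-2}<\infty$. No protocol with almost surely bounded messages, randomized or not, converges almost surely to the minimizer on both instances.

(ii) Consider a deterministic protocol whose messages have norm at most $H$ in the two noise-free runs. For every $k\ge1$ and $0<\sigma\le H$, there is a centered stationary noise with $\mathbb E\|\xi_{\ell,1}\|^2\le\sigma^2$ on every link such that, on one instance,
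$$\mathbb E\|x_2(k)-x^*\|^2\ge\frac{\sigma^2}{10H^2k}.$$

(iii) Every protocol as in (ii) fails to converge to the minimizer on one instance under some bounded nonrandom noise.

*Proof.* (i) Suppose such a protocol exists. By conditioning on the seed, we may take it to be deterministic. Let $Y$ be the sequence received by agent 1, and $Y'$ the sequences received by the others. Let $\mathbb P_\pm$ be their joint laws on the two instances. Let $\mathbb P_0$ be the law of pure noise, under which $Y$ and $Y'$ are independent.

Let $S_\pm$ be the set of $Y$ on which all messages of agent 1, on instance $\pm$, have norm at most $M$. Let $S'$ be the corresponding set of $Y'$ for the other agents; it does not depend on the instance. Choose $M$ so that $\mathbb P_\pm(S_\pm\times S')>0$ for both signs.

Replacing every message of norm above $M$ by zero does not change $\mathbb P_\pm$ on $S_\pm\times S'$. By the chain rule, the relative entropy between the modified law and $\mathbb P_0$ is at most $|\mathcal L|M^2\sum_k(2\sigma_k^2)^{-1}<\infty$ in both directions. So $\mathbb P_\pm$ and $\mathbb P_0$ have the same null sets within $S_\pm\times S'$.

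Let $S''\subseteq S'$ be the set on which $x_2(k)\to x^\circ$. Since $\mathbb P_+(S_+\times S'')>0$, we have $\mathbb P_0(Y'\in S'')>0$. Likewise $\mathbb P_0(Y\in S_-)>0$. By independence, $\mathbb P_0(S_-\times S'')>0$, and hence $\mathbb P_-(S_-\times S'')>0$. This contradicts convergence to $-x^\circ$.

(ii), (iii) We adapt the symmetrization argument for arbitrarily varying channels [15]. Let $m^\pm_{\ell,l}$ be the messages of the noise-free runs. Define $\zeta_{\ell,l}=m^-_{\ell,l}-m^+_{\ell,l}$ on links leaving agent 1, $\zeta_{\ell,l}=m^+_{\ell,l}-m^-_{\ell,l}$ on links entering it, and $\zeta_{\ell,l}=0$ elsewhere. Then $\|\zeta_{\ell,l}\|\le2H$.

Run instance $+$ with noise $\zeta$. By induction, agent 1 sees the noise-free run of $+$, while all other agents see the noise-free run of $-$. This proves (iii).

For (ii), let $y$ be the value of $x_2(k)$ in the noise-free run of $-$. If $\|y+x^\circ\|\ge1$, zero noise suffices. Otherwise $\|y-x^\circ\|\ge1$. Pad the first $k$ terms of $\zeta$ with zeros to length
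$$K=\lceil4H^2k/\sigma^2\rceil\le5H^2k/\sigma^2 .$$
Repeat this block periodically. Apply a uniform random shift and an independent fair sign, both common to all links. The resulting noise is centered and stationary, with second moment at most $\sigma^2$. With probability at least $1/(2K)$, it equals $\zeta$ in the first $k$ rounds. On that event $x_2(k)=y$ on instance $+$. ∎

Part (i) shows that the threshold in Corollary 1 is exact. Deterministic SMA-GT with a constant stepsize is a protocol as in (ii), so the term $\sigma^2/k$ in Theorem 3 is optimal in that class. Part (iii) shows that a deterministic method needs some hypothesis such as stationarity. We do not know whether deterministic signs can close the logarithmic gap between Assumption 3(a) and Corollary 1.

The bound in (ii) comes from a rare event, so it leaves room for faster almost sure rates. Coding is known to speed up averaging over memoryless channels [16]. With SMA, coding can be used under every stationary noise.

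**Theorem 5.** Let Assumptions 1–2 hold and let $f$ be $\mu$-strongly convex. There is a deterministic protocol, depending only on the network, $d$, $L$ and $\mu$, whose messages have norm at most one and which satisfies
$$\limsup_{k\to\infty}\frac1k\ln\|x_i(k)-x^*\|<0\quad\text{almost surely}$$
for all $i$, under every stationary noise.

*Proof.* Discard parallel links and use only the first coordinate of each remaining link. By Assumption 2, the resulting digraph is strongly connected. In a *bit round*, every link carries one bit.

We use the Rajagopalan–Schulman compiler [17], as analyzed in [18, Proposition 1]. It provides constants $c_2,\delta>0$, depending only on the digraph, with the following property. Every deterministic protocol of $T$ bit rounds has a deterministic simulation of at most $c_2T$ bit rounds that gives the same outputs whenever at most $\delta T$ bits are flipped in total. Put $\gamma=\frac1{20}\min\{1,\delta/(c_2|\mathcal L|)\}$.

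*Step 1: a noise-free bit protocol.* We use quantized gradient descent, following [19]. Suppose $m$ bounds $\|x^*\|$ and all $\|\nabla f_i(0)\|$. Put $\vartheta=1-\mu/(2L)$, $h_r=\mu m\vartheta^r/2$, $y_0=0$ and $g_{i,-1}=0$.

At step $r$, agent $i$ rounds $\nabla f_i(y_r)-g_{i,r-1}$ to the grid $(h_r/\sqrt d)\mathbb Z^d$ and floods the result through the network. All agents add it to $g_{i,r-1}$ to form $g_{i,r}$, and set $y_{r+1}=y_r-\frac1{nL}\sum_ig_{i,r}$. Then
$$\|y_{r+1}-x^*\|\le(1-\mu/L)\|y_r-x^*\|+h_r/L,$$
so $\|y_r-x^*\|\le m\vartheta^r$ by induction. The vectors being rounded therefore have norm $\mathcal O(h_r)$, uniformly in $m$ and $r$. Each step thus takes a fixed number of bit rounds, and $T$ bit rounds give error $\mathcal O(me^{-cT})$. If the bound $m$ is invalid, overflowing values are truncated.

*Step 2: agreeing on a noise level.* Epoch $m=1,2,\dots$ consists of $n+1$ parts of $2^m$ rounds each. In the first part, all agents send zero. Agent $i$ finds the least integer $M_i\ge1$ such that, on each incoming link, at most a fraction $\gamma$ of the samples exceed $M_i$ in absolute value.

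Let $M_*$ be a random integer with $p_\ell(M_*)<\gamma$ on all links. By (E), for all large $m$ we have $M_i\le M_*$, and $p_\ell(M_i)\le2\gamma$ on the links entering $i$.

Each of the next $n-1$ parts is one window, in which agent $i$ sends $1/M_i$ by deterministic SMA. Receivers round to the nearest of $1,\frac12,\dots,\frac1m$ and replace their own $M_i$ by the largest integer they know. By Theorem 1(ii) and the boundedness of the quartiles, the errors of these windows tend to zero almost surely. So for all large $m$, every agent ends with the same $M\le M_*$, and $p_\ell(M)\le2\gamma$ on all links.

*Step 3: sending bits.* Put $N=\lceil200M^2/\gamma\rceil$. Cut the last part into $N$ nearly equal pieces. Fill piece $r$ with windows of length $N$ that start at rounds congruent to $r$ modulo $N$. This gives $K\sim2^m/N$ windows. In each window, every link sends a bit $\pm1$ by deterministic SMA, and the receiver takes the sign of its estimate.

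Fix a link and a value of $M$. Let $\chi_k$ indicate that the window of length $N$ starting at round $k$ has $|e|\ge1$. A bit can be flipped only in such a window.

By Theorem 1(ii), the starting rounds with $q\le M$ and $|e|\ge1$ have frequency at most $200M^2/N$. A window with $q>M$ contains more than $N/4$ samples exceeding $M$, and each sample lies in at most $N$ windows. So the starting rounds with $q>M$ have frequency at most $4p_\ell(M)$. For the agreed value of $M$, the limiting frequency of $\chi$ is therefore at most $9\gamma$.

Each subsequence $(\chi_{r+Nj})_j$ is stationary. By (E), its average over piece $r$ tends to its limiting frequency. The mean of these $N$ limits is the limiting frequency of $\chi$. Since $M$ takes only finitely many values, for all large $m$ at most $10\gamma K$ bits are flipped on each link.

*Step 4: conclusion.* In these $K$ bit rounds, simulate Step 1 with bound $m$ and $T=\lfloor K/c_2\rfloor$. For large $m$, the bound $m$ is valid and the total number of flips is at most $10\gamma|\mathcal L|K\le\delta T$. The simulation is then correct, and its output has error $\mathcal O(m\exp(-c\,2^m/M_*^2))$. The agents keep this output throughout the next epoch, where $k=\mathcal O(2^m)$. This proves the claim. ∎

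Theorem 5 is an existence result: the compiler relies on tree codes and is not computationally efficient. SMA-GT itself adds only sign changes, sorting and averaging to the Push-Pull update.
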